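\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\wl}{w_{\mathrm{lo}}}
\newcommand{\wh}{w_{\mathrm{hi}}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
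\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\sR}{\mathsf{R}}
\numberwithin{equation}{section}

\title{Pinning and Creep of Mean-Field\\ Stein Variational Gradient Flow in Rough Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein Variational Gradient Descent (SVGD) samples from a target $\pi\propto e^{-V}$ by moving particles along a kernel-smoothed velocity field.
For Riesz kernels of order $s$ on the torus, the known convergence rates of its mean-field flow involve derivatives of $V$, whereas the Langevin dynamics converges at a rate controlled by the oscillation of $V$ alone.
We show that small-scale roughness of $V$ does stop the flow, and that the threshold is the H\"older exponent $1/2$ in every dimension.
For uniformly rough potentials of exponent below $1/2$ and sufficiently regular kernels, every density with a Lipschitz log-likelihood ratio to the target is pinned: under any regularization of the data, the flow becomes stationary in the limit.
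For $V(x)=V_0(x)+\eps^\alpha W(x/\eps)$ with $0\le\alpha<1/2$, and for every $s\ge1$, we identify the motion that remains. It takes place on the time scale $\eps^{2\alpha-2s}$ and obeys a local equation of porous medium type, whose permeability is given by a cell problem.
For $\alpha>1/2$, the perturbation has no effect in the limit on bounded time intervals.
In particular, SVGD satisfies no Holley--Stroock principle, and we obtain the optimal dependence of the Coulomb convergence rate on $\|\nabla V\|_{L^\infty}$.
\end{abstract}

\section{Introduction}

Stein Variational Gradient Descent (SVGD)~\cite{LW16} approximates a probability measure $\pi\propto e^{-V}$ by a cloud of particles. The particles follow the direction of steepest descent of the relative entropy $\cH(\cdot|\pi)$ among vector fields in a reproducing kernel Hilbert space. With infinitely many particles and in continuous time, their density $\rho_t$ solves a nonlocal continuity equation~\cite{Liu17,LLN19}.

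We study how the speed of this flow depends on the small scales of $V$. We work in the setting of Chizat, Colombo, Colombo and Fern\'andez-Real~\cite{CCCF26b}: the domain is the torus $\T^d$, and the Fourier coefficients of the kernel are $|2\pi k|^{-2s}$ for $k\ne0$, with $s\ge1$.

\paragraph{What is known: rates for regular potentials}
It is proved in~\cite{CCCF26b} that the entropy decays exponentially if $s=1$, and polynomially near the target if $s>1$. The constants depend on $\|V\|_{H^\gamma}$ and on $\|V\|_{H^{\gamma+s}}$ respectively, where $\gamma>d/2$, and at least one derivative of $V$ is always required. The Langevin dynamics needs no such control. By the perturbation principle of Holley and Stroock~\cite{HS87}, its entropy on $\T^d$ decays exponentially at a rate of at least $c\,e^{-\osc V}$, however irregular $V$ is.

\paragraph{What is not known: the effect of roughness}
The derivatives of $V$ enter~\cite{CCCF26b} through product estimates in Sobolev spaces, and could be an artifact of the method. There is even a reason to expect SVGD to be insensitive to roughness: it uses $\nabla V$ only after averaging it against the density and the kernel. This leads to the following question.
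\begin{center}
\emph{Can a uniformly small but rough perturbation of the potential stop the mean-field SVGD flow?\\ If so, how rough must it be, and what motion remains?}
\end{center}

\paragraph{Main results}
We consider initial densities $\bar\rho=e^{\ell}\pi$ with $\ell$ regular. This is the situation of a Bayesian update, in which one starts from a rough prior and the likelihood is smooth. For such data the answer is positive, and the threshold is the H\"older exponent $1/2$.

Theorem~\ref{thm:pinning} concerns a fixed potential that is uniformly rough with exponent $\alpha<1/2$, such as a Weierstrass function, and kernels with $s>d/2+1+\alpha$. If the potential and the initial density are regularized in any way, with error $\zeta$, then the flow dissipates only $O(\zeta)$ entropy during a time of order $1/\zeta$. We call this \emph{pinning}. It holds for every Lipschitz $\ell$, however large.

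Our main result, Theorem~\ref{thm:creep}, describes the slow motion, or \emph{creep}, of a pinned density. Let $V_\eps=V_0+\eps^\alpha W(\cdot/\eps)$ with $0\le\alpha<1/2$. For all $d\ge1$ and $s\ge1$, and without assuming that $\bar\rho$ is close to the target, the flow is approximated in the time variable $\tau=\eps^{2s-2\alpha}t$ by the solution of
\[
\partial_\tau r=\diver\big(r^2A\,\nabla(\log r+V_0)\big),
\]
where the matrix $A$ is given by a cell problem. The error is $O(\eps^{1-2\alpha})$ in the uniform norm. This yields the exact asymptotics of the time needed to reach a given entropy level. The slowdown is stronger for smoother kernels.

Proposition~\ref{prop:young} shows that the exponent $1/2$ is sharp in both theorems.

\paragraph{Related work}
The closest work is~\cite{CCCF26b}, which builds on~\cite{CCCF26a}. For a uniform target, related global decay estimates and nonlinear lower bounds were since obtained by Lin and Rigollet~\cite{LR26}. Carrillo, Skrzeczkowski and Warnett~\cite{CSW24} prove exponential convergence on $\R^d$ without derivative bounds on $V$, but their kernels carry a weight containing $e^V$ and are thus as rough as the target. The same authors~\cite{CSW26} derive the equation above, with $A=\mathrm{Id}$, when the bandwidth of the kernel tends to zero. Here the kernel is fixed, and it is the target that makes the dynamics local. A modified SVGD for nonsmooth potentials is proposed in~\cite{DBL26}. We are not aware of an earlier pinning or homogenization result for SVGD.

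For the Langevin dynamics, bounded periodic roughness changes the diffusivity by a bounded factor~\cite{Zwa88}; see~\cite{GY23} for the Wasserstein viewpoint and~\cite{PS19} for the effect on discrete-time samplers. Pinning is classical for gradient flows of wiggly energies~\cite{ACJ96} and for vortex dynamics~\cite{DS18}. There it occurs when the amplitude of the wiggles is comparable to their period, which corresponds to $\alpha=1$. Darcy's law for compressible fluids in perforated domains was derived in~\cite{Mas02}, and by a relative energy method in~\cite{HNO24}. Our proof of Theorem~\ref{thm:creep} combines an expansion of high order with a stability estimate, a scheme familiar from hydrodynamic limits~\cite{Caf80,Yau91}. Above the threshold we use Young's condition for the product of a H\"older function and the derivative of another~\cite{You36}.

\paragraph{Organization}
Section~\ref{sec:results} states the results and explains the mechanism behind them. They are proved in Section~\ref{sec:proof}, using lemmas established in Appendices~\ref{app:aux}--\ref{app:stability}. Section~\ref{sec:conclusion} lists what is left open.

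\section{Setting and main results}\label{sec:results}

\subsection{Setting}

Let $\T^d=\R^d/\mathbb Z^d$. We write $D^\beta$ for the Fourier multiplier $|2\pi k|^\beta\mathbf 1_{k\ne0}$, and $\|f\|_{\dot H^\beta}=\|D^\beta f\|_{L^2}$. Given $s\ge1$ and $\kappa\ge0$, let $K$ be the Riesz kernel of order $s$ plus the constant $\kappa$, so that
\[
\cK f:=K*f=D^{-2s}f+\kappa\int_{\T^d}f .
\]
The choice $\kappa=0$ is the model case of~\cite{CCCF26b}. For $\kappa>0$ the kernel is strictly positive definite, as in Appendix~E of that paper. We set $\langle u,w\rangle_K=\int u\cdot\cK^{-1}w$, restricted to fields of zero mean if $\kappa=0$. Then $\|\cdot\|_K\approx\|\cdot\|_{H^s}$.

The mean-field SVGD flow with target $\pi\propto e^{-V}$ is
\begin{equation}\label{eq:svgd}
\partial_t\rho+\diver(\rho v)=0,\qquad
v=-\cK(\nabla\rho+\rho\nabla V)=-\cK\Big(\pi\nabla\frac\rho\pi\Big),\qquad \rho_0=\bar\rho .
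\end{equation}
We only solve~\eqref{eq:svgd} for smooth $V$ and smooth positive probability densities $\bar\rho$. There is then a unique smooth positive solution, which extends as long as $\|\rho_t\|_{L^\infty}$ stays bounded; see~\cite[Section~2.2]{CCCF26b} and~\cite[Section~2]{CCCF26a}. (The constant $\kappa$ only adds a spatially constant field to $v$.) The entropy $\cH(\rho|\pi)=\int\rho\log(\rho/\pi)$ satisfies
\begin{equation}\label{eq:dissipation}
\frac d{dt}\cH(\rho_t|\pi)=-\|v_t\|_K^2=:-I(\rho_t|\pi).
\end{equation}

\subsection{Statement of the main results}

Let $0<\alpha<1$. We say that $V\in C^\alpha(\T^d)$ is \emph{$\alpha$-rough} if there is $M\ge1$ such that
\begin{equation}\label{eq:rough}
\osc_{B(x,M|h|)}\big(V(\cdot+h)-V\big)\ge\frac{|h|^\alpha}{M}
\qquad\forall x\in\T^d,\quad 0<|h|\le\frac1M ,
\end{equation}
where balls are closed. An example, checked in Lemma~\ref{lem:weierstrass}, is
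\begin{equation}\label{eq:weierstrass}
V(x)=\sum_{i=1}^d\sum_{j\ge0}2^{-\alpha j}\cos(2\pi2^jx_i).
\end{equation}
The property is preserved if one multiplies $V$ by a nonzero constant or adds a Lipschitz function. Every smooth potential is therefore a $C^\alpha$ limit of $\alpha$-rough ones.

\begin{thm}[Pinning]\label{thm:pinning}
Let $0<\alpha\le\frac12$, $s>\frac d2+1+\alpha$ and $\kappa\ge0$. Let $V$ be $\alpha$-rough, and let $\bar\rho=e^\ell\pi$ be a probability density with $\ell$ Lipschitz. If $\alpha=\frac12$, assume also that $\Lip(\ell)$ is smaller than a suitable positive constant depending only on $V$. Then there is $C>0$ with the following property. Let $\rho'$ be the solution of~\eqref{eq:svgd} with any smooth data $V'$, $\bar\rho'$, let $X_t$ be the flow map of its velocity field, and set
\[
\zeta:=\|V'-V\|_{L^\infty}+\|\bar\rho'-\bar\rho\|_{L^1},\qquad \pi'\propto e^{-V'}.
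\]
Then, for all $0\le t\le1/(C\zeta)$,
\[
\cH(\bar\rho'|\pi')-\cH(\rho'_t|\pi')\le C\zeta
\qquad\text{and}\qquad
\|X_t-\id\|_{C^{1,\alpha}}\le C\sqrt{\zeta t}.
\]
\end{thm}

To describe the motion on longer times, we take roughness at a single scale. Let $V_0,W\in C^\infty(\T^d)$, and assume that $W$ varies in every direction:
\begin{equation}\label{eq:nondegenerate}
\xi\cdot\nabla W\not\equiv0\qquad\forall\xi\in\R^d\setminus\{0\}.
\end{equation}
Fix a smooth positive probability density $\bar r$, and let $\pi_0\propto e^{-V_0}$. For $\alpha\ge0$ and $1/\eps\in\mathbb N$, define
\begin{equation}\label{eq:data}
\delta:=\eps^\alpha,\qquad V_\eps(x):=V_0(x)+\delta W(x/\eps),\qquad
\pi_\eps\propto e^{-V_\eps},\qquad \bar\rho_\eps\propto\frac{\bar r}{\pi_0}\,\pi_\eps .
\end{equation}
We write $\langle\cdot\rangle$ for the average in the cell variable $y\in\T^d$, and $m:=e^{-\delta W}/\langle e^{-\delta W}\rangle$. For $\delta\in[0,1]$, the \emph{permeability} is the symmetric matrix $A_\delta$ given by
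\begin{equation}\label{eq:permeability}
\xi\cdot A_\delta\xi:=\min\Big\{\|m(\delta\xi+\nabla\phi)\|_{\dot H^{-s}}^2:\
\phi\in C^\infty(\T^d),\ \langle m\phi\nabla W\rangle=-\xi\Big\}.
\end{equation}
By Lemma~\ref{lem:cell}, it is positive definite and continuous in $\delta\in[0,1]$, and
\begin{equation}\label{eq:explicit}
A_0=\big\langle D^{s-1}\nabla W\otimes D^{s-1}\nabla W\big\rangle^{-1},
\qquad A_1=\|1/m\|_{\dot H^s}^{-2}\quad\text{if }d=1 .
\end{equation}
The effective equation is
\begin{equation}\label{eq:effective}
\partial_\tau r=\diver\Big(r^2A_\delta\nabla\log\frac r{\pi_0}\Big),\qquad r_0=\bar r .
\end{equation}
The maximum principle keeps $r/\pi_0$ between its initial extrema. Hence~\eqref{eq:effective} is uniformly parabolic. By classical theory~\cite[Chapter~V]{LSU68}, it has a unique global smooth solution, whose derivatives are bounded on bounded time intervals, uniformly in $\delta$.

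\begin{thm}[Creep]\label{thm:creep}
Let $d\ge1$, $s\ge1$, $\kappa>0$ and $0\le\alpha<\frac12$, and assume~\eqref{eq:nondegenerate}. Let $\rho^\eps$ solve~\eqref{eq:svgd} with the data~\eqref{eq:data}, and set $\lambda:=\eps^{2s-2\alpha}$. For every $T>0$ there is $C>0$ such that, for all small $\eps$, the solution exists on $[0,T/\lambda]$ and
\begin{equation}\label{eq:creep}
\Big\|\frac{\rho^\eps_t}{\pi_\eps}-\frac{r_{\lambda t}}{\pi_0}\Big\|_{L^\infty}\le C\eps^{1-2\alpha}
\qquad\forall t\in[0,T/\lambda].
\end{equation}
Moreover, for $0<h<\cH(\bar r|\pi_0)$, the first time $t_\eps(h)$ at which $\cH(\rho^\eps_t|\pi_\eps)\le h$ satisfies
\begin{equation}\label{eq:hitting}
\lim_{\eps\to0}\eps^{2s-2\alpha}\,t_\eps(h)=\tau(h)\in(0,\infty).
\end{equation}
Here $\tau(h)$ is the corresponding time for~\eqref{eq:effective}, with matrix $A_1$ if $\alpha=0$ and $A_0$ if $\alpha>0$.
\end{thm}

\begin{rmk}[The kernel of zero mean]
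If $V_0$, $W$ and $\bar r$ are even, then $\rho^\eps_t$ is even by uniqueness. Thus $\int\rho^\eps_t\nabla V_\eps=0$, and the solution does not depend on $\kappa$. For such data, Theorem~\ref{thm:creep} also holds with $\kappa=0$.
\end{rmk}

Above the exponent $1/2$ there is no pinning.

\begin{prop}[Estimates above the threshold]\label{prop:young}
Let $s\ge1$ and $\kappa\ge0$, and let $\rho$ solve~\eqref{eq:svgd} with smooth data $V,\bar\rho$.
\begin{itemize}
\item[(i)] Let $0<\beta\le\gamma<1$ satisfy $1-\beta<\gamma\le\beta+2s-2$. Let $\rho^0$ be a smooth solution on $[0,T]$ with potential $V_0$. There is $C>0$, independent of $V$ and $\bar\rho$, such that if
$\zeta:=\|V-V_0\|_{C^\beta}+\|\bar\rho-\rho^0_0\|_{C^\gamma}\le1/C$,
then $\rho$ exists on $[0,T]$ and $\|\rho_t-\rho^0_t\|_{C^\gamma}\le C\zeta$ there.
\item[(ii)] Let $\frac12<\gamma<1$. If $\|V\|_{C^\gamma}+\|\bar\rho\|_{C^\gamma}\le M$ and $I(\bar\rho|\pi)\ge1/M$, then
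\[
\cH(\bar\rho|\pi)-\cH(\rho_t|\pi)\ge\frac t{4M}\qquad\forall t\in[0,t_0],
\]
where $t_0>0$ depends only on $d,s,\kappa,\gamma$ and $M$.
\end{itemize}
\end{prop}

\begin{rmk}[Sharpness of the exponent $1/2$]
For the data~\eqref{eq:data} with $\alpha>\frac12$, apply (i) with $\frac12<\beta=\gamma<\min\{\alpha,1\}$. Then $\rho^\eps$ converges uniformly, with no rescaling of time, to the solution with data $V_0,\bar r$, on every compact interval where the latter exists. Similarly, let $V\in C^\gamma$ with $\gamma>\frac12$, and let $\ell$ be smooth and not constant. If $V'$ runs through mollifications of $V$ and $\bar\rho'\propto e^\ell\pi'$, then $I(\bar\rho'|\pi')=\|\cK(\bar\rho'\nabla\ell)\|_K^2$ has a positive limit. By (ii), the conclusion of Theorem~\ref{thm:pinning} fails.
\end{rmk}

\begin{rmk}[The optimal Coulomb rate]
Let $s=1$ and $\sigma=\rho-\pi$. Set $z=\pi^{-1}(\nabla D^{-2}\sigma-c)$, with $c\in\R^d$ chosen so that $\int z=0$. Since $\diver(\pi z)=-\sigma$,
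\[
\int\frac{\sigma^2}\pi=-\langle v,z\rangle_K\lesssim I(\rho|\pi)^{1/2}\,(1+\|\nabla V\|_{L^\infty})\|\sigma\|_{L^2},
\]
with a constant depending only on $d$ and an upper bound for $\osc V$. As $\cH(\rho|\pi)\le\int\sigma^2/\pi$, every solution satisfies
\[
\cH(\rho_t|\pi)\le\cH(\bar\rho|\pi)\exp\Big(-\frac{c(d,\osc V)\,t}{1+\|\nabla V\|_{L^\infty}^2}\Big).
\]
For the potentials~\eqref{eq:data} with $\alpha<\frac12$, we have $\|\nabla V_\eps\|_{L^\infty}^2\approx1/\lambda$. By~\eqref{eq:hitting}, this dependence on $\|\nabla V\|_{L^\infty}$ cannot be improved.
\end{rmk}

\begin{rmk}[A smooth initialization can be much faster]\label{rmk:cold}
Let $s\ge\frac32$ and $0<\alpha<\frac12$. Take $\bar r\ne\pi_0$ close enough to $\pi_0$ that the flow with data $V_0,\bar r$ converges, by~\cite[Theorems~2.2 and~E.1]{CCCF26b}. Proposition~\ref{prop:young}(i), with $0<\beta<\alpha$ and $1-\beta<\gamma<1$, shows that the flow with data $V_\eps,\bar r$ reaches any fixed positive entropy level in a time that stays bounded as $\eps\to0$. Started from $\bar\rho_\eps$, it needs a time of order $\eps^{2\alpha-2s}$, although $\|\bar\rho_\eps-\bar r\|_{L^\infty}\lesssim\eps^\alpha$. The slow initialization is the one that already reproduces the fine structure of the target.
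\end{rmk}

\subsection{Link with Darcy's law and ideas of the proof}

For $s=1$, equation~\eqref{eq:svgd} describes a viscous compressible fluid without inertia, with pressure $\rho$ and external potential $V$. Equation~\eqref{eq:effective} is Darcy's law for this fluid. There are no solid obstacles: their role is played by the pattern that the potential imprints on the density.

Both exponents can be guessed from this picture. Suppose that $\rho$ carries the pattern of $\pi_\eps$, of amplitude $\delta$ and period $\eps$. A smooth displacement by a fraction of a period puts the two patterns out of phase, which costs entropy of order $\delta^2$. It gains only $O(\eps)$ at large scales. So the pattern cannot slide if $\delta^2\gg\eps$, that is, if $\alpha<1/2$. Theorem~\ref{thm:pinning} follows from a local version of this comparison, made at each point at the scale of the displacement of that point.

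Mass can still flow through a pattern that stays in place. For this, the velocity must oscillate with relative amplitude $\delta$ at frequency $1/\eps$. A mean velocity $\bar v$ then dissipates entropy at a rate of order $\delta^2\eps^{-2s}\int|\bar v|^2$. This is a local friction with coefficient $1/\lambda$.

The difficulty in Theorem~\ref{thm:creep} is stability. A direct relative entropy estimate gives the growth factor $e^{Ct/\delta^2}$, which is useless at $t\approx1/\lambda$. The Sobolev estimates of~\cite{CCCF26b} require control of $\int\|\nabla v_t\|_{L^\infty}dt$, and here each particle typically crosses of order $1/\eps$ cells. We instead add to the relative entropy the squared norm of the low frequencies of the velocity error. The time derivative of this term detects the restoring force of the pattern, and the sum grows only like $e^{C\lambda t}$. This argument needs the error to be small in every cell, so we compare $\rho^\eps$ with an approximate solution of arbitrarily high order.

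\section{Proof of the main results}\label{sec:proof}

\subsection{An entropy barrier}

If $X$ is a diffeomorphism of $\T^d$ close to the identity, a change of variables gives
\begin{equation}\label{eq:F}
\cF(X):=\cH(X_\#\bar\rho|\pi)-\cH(\bar\rho|\pi)=\int\big(V\circ X-V-\log\det\nabla X\big)\,\bar\rho .
\end{equation}
The next lemma says that $\bar\rho$ is a strict local minimizer of the entropy among its smooth deformations.

\begin{lem}\label{lem:barrier}
Let $V$ and $\bar\rho$ be as in Theorem~\ref{thm:pinning}. There are $c,\varrho>0$ such that
\[
\cF(X)\ge c\int|X-\id|^{2\alpha}\qquad\text{whenever }\|X-\id\|_{C^{1,\alpha}}\le\varrho .
\]
\end{lem}

\begin{proof}
Constants depend only on $V$ and on an upper bound for $\Lip(\ell)$. Write $X=\id+u$ and
\[
Z:=\log\frac{\bar\rho}{(\bar\rho\circ X)\det\nabla X}=V\circ X-V-(\ell\circ X-\ell)-\log\det\nabla X .
\]
For small $\varrho$ we have $\|Z\|_{C^\alpha}\le C$ and $\int e^{-Z}\bar\rho=1$. Therefore
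\begin{equation}\label{eq:barrier1}
\cF(X)=\int(e^{-Z}-1+Z)\bar\rho+\int(\ell\circ X-\ell)\bar\rho\ge c\int Z^2-C\Lip(\ell)\int|u| .
\end{equation}

Assume $10M\varrho\le1$. Fix $x$ with $h:=u(x)\ne0$, so that $|h|\le\varrho$. For $x'\in B(x,M|h|)$ we have $|u(x')-h|\le\varrho M|h|$, and hence
\[
\big|Z(x')+\log\det\nabla X(x)-V(x'+h)+V(x')\big|
\le C(\varrho^\alpha+\varrho^{1-\alpha}+\varrho)|h|^\alpha\le\frac{|h|^\alpha}{4M}
\]
if $\varrho$ is small. By~\eqref{eq:rough}, the oscillation of $Z$ on this ball is at least $|h|^\alpha/(2M)$. So $|Z|\ge|h|^\alpha/(4M)$ at one of its points. Since $\|Z\|_{C^\alpha}\le C$, half of this lower bound persists within distance $c|h|$ of that point. Setting $B_x:=B(x,2M|h|)$, and using $|u|\le2|h|$ on $5B_x$, we obtain
\[
\int_{B_x}Z^2\gtrsim|h|^{2\alpha+d}\gtrsim\int_{5B_x}|u|^{2\alpha}.
\]
Vitali's lemma gives disjoint balls $B_x$ whose enlargements $5B_x$ cover $\{u\ne0\}$. Summing over them yields $\int Z^2\gtrsim\int|u|^{2\alpha}$. By~\eqref{eq:barrier1},
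\[
\cF(X)\ge\big(c-C\Lip(\ell)\varrho^{1-2\alpha}\big)\int|u|^{2\alpha}.
\]
The coefficient is positive if $\alpha<\frac12$ and $\varrho$ is small, or if $\alpha=\frac12$ and $\Lip(\ell)$ is small.
\end{proof}

\subsection{Approximate solutions and their stability}

In this subsection the assumptions are those of Theorem~\ref{thm:creep}, and $T$ is fixed. Implicit constants never depend on $\eps$. We use the parameters
\begin{equation}\label{eq:parameters}
\eta:=\frac\eps\delta,\qquad \mu:=\frac\eps{\delta^2}=\eps^{1-2\alpha},\qquad \lambda=\frac{\eps^{2s}}{\delta^2}=\eps^{2s-2}\eta^2 .
\end{equation}
They satisfy $\eps\le\eta=\delta\mu\le\mu$ and $\eps^{2s}\le\lambda\le\eta^2$. For a function $\Phi(x,y)$ on $\T^d\times\T^d$, we write $\Phi^\eps(x):=\Phi(x,x/\eps)$. Let
\[
p(x):=\pi_0(x)\,m(x/\eps),\qquad \bar F:=\bar r/\pi_0,\qquad F_*:=r/\pi_0 .
\]
For smooth $\Phi$, expansion in Fourier series shows that $\int\Phi^\eps=\iint\Phi+O(\eps^j)$ for every $j$. Thus, in the uniform norm,
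\begin{equation}\label{eq:normalization}
\pi_\eps=p+O(\eps^j),\qquad\bar\rho_\eps=p\bar F+O(\eps^j)\qquad\forall j\ge1 .
\end{equation}
The following two lemmas are proved in Appendices~\ref{app:approx} and~\ref{app:stability}.

\begin{lem}[Approximate solutions]\label{lem:approx}
For every $N$ and all small $\eps$, there are smooth functions $F(t,x)$, $\phi(t,x,y)$ and vector fields $a(t,x)$, $b(t,x,y)$, defined for $0\le t\le T/\lambda$, such that
\[
\tilde\rho:=p\,(F+\eta\phi^\eps),\qquad \tilde v:=\lambda\,(a+\delta b^\eps),\qquad
\sR:=\partial_t\tilde\rho+\diver(\tilde\rho\tilde v)
\]
have the following properties.
\begin{itemize}
\item[(a)] $\tilde v=-\cK(\nabla\tilde\rho+\tilde\rho\nabla V_\eps)$.
\item[(b)] $|\sR|\le\eps^N$ and $|\tilde\rho_0-\bar\rho_\eps|\le\eps^N$.
\item[(c)] All spatial $C^k$ norms of $F$ and $\phi$ are bounded uniformly in $t$ and $\eps$. The same holds for $a$ and $b$ on $t\ge\delta^2$.
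\item[(d)] $|F(t,x)-F_*(\lambda t,x)|\lesssim\mu$.
\end{itemize}
\end{lem}

\begin{lem}[Stability on the slow time scale]\label{lem:stability}
Let $\tilde\rho$ be as in Lemma~\ref{lem:approx}, with $N$ large enough in terms of $d$ and $s$. For all small $\eps$, the solution $\rho^\eps$ exists on $[0,T/\lambda]$ and satisfies $|\rho^\eps-\tilde\rho|\le\eps^s$ there.
\end{lem}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:pinning}]
Take $\varrho$ from Lemma~\ref{lem:barrier}, and let $[0,t_*)$ be the largest interval on which $\rho'$ exists and $\|X_t-\id\|_{C^{1,\alpha}}<\varrho$. The density is bounded on this interval, so if $t_*$ is finite the norm equals $\varrho$ at $t_*$. Define $\cF'$ by~\eqref{eq:F} with the data $V',\bar\rho'$. For $t<t_*$ we have $|\cF'(X_t)-\cF(X_t)|\le C\zeta$. Hence~\eqref{eq:dissipation} and Lemma~\ref{lem:barrier} give
\[
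\int_0^t\|v'_{t'}\|_K^2\,dt'=\cH(\bar\rho'|\pi')-\cH(\rho'_t|\pi')=-\cF'(X_t)\le C\zeta .
\]
Since $H^s\hookrightarrow C^{1,\alpha}$, we have $\|\partial_tX_t\|_{C^{1,\alpha}}=\|v'_t\circ X_t\|_{C^{1,\alpha}}\lesssim\|v'_t\|_K$ for $t<t_*$. By Cauchy--Schwarz, $\|X_t-\id\|_{C^{1,\alpha}}\le C\sqrt{\zeta t}$. This forces $t_*\ge\varrho^2/(C^2\zeta)$, and the theorem follows after enlarging $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:creep}]
Lemmas~\ref{lem:approx} and~\ref{lem:stability} give $\rho^\eps_t/p=F_*(\lambda t)+O(\mu)$. Together with~\eqref{eq:normalization}, this is~\eqref{eq:creep}. It follows that, uniformly for $\tau\in[0,T]$,
\[
\cH(\rho^\eps_{\tau/\lambda}|\pi_\eps)=\int F_*\log F_*\;\pi_\eps+O(\mu)=\cH(r_\tau|\pi_0)+O(\mu).
\]
If $\alpha=0$, then $r$ does not depend on $\eps$. If $\alpha>0$, then $A_\delta\to A_0$, and $r$ converges uniformly on $[0,T]$ to the solution with matrix $A_0$, by compactness and uniqueness. In both cases the Poincar\'e inequality gives, for the limiting solution,
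\[
\frac d{d\tau}\cH(r_\tau|\pi_0)=-\int\pi_0^2\,\nabla F_*\cdot A\nabla F_*\le-c\int(F_*-1)^2\pi_0\le-c\,\cH(r_\tau|\pi_0).
\]
So its entropy decreases strictly through the level $h$ at a unique time $\tau(h)\in(0,\infty)$. Choosing $T>\tau(h)$ proves~\eqref{eq:hitting}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:young}]
We use two standard facts on the spaces $B^\nu:=B^\nu_{\infty,\infty}$; see~\cite[Chapter~2]{BCD11}. The operator $\cK$ maps $B^\nu$ to $B^{\nu+2s}$. Multiplication is continuous from $C^\gamma\times B^{\beta-1}$ to $B^{\beta-1}$ if $\beta,\gamma\in(0,1)$ and $\beta+\gamma>1$. Under the conditions in (i), they give
\begin{equation}\label{eq:young}
\|\cK(\nabla\sigma+\sigma\nabla V)\|_{C^{1,\gamma}}\lesssim\|\nabla\sigma+\sigma\nabla V\|_{B^{\beta-1}}\lesssim(1+\|V\|_{C^\beta})\|\sigma\|_{C^\gamma}.
\end{equation}
Also, if $\partial_t\sigma+v\cdot\nabla\sigma=g$, then following pairs of characteristics gives
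\begin{equation}\label{eq:transport}
\|\sigma_t\|_{C^\gamma}\le\|\sigma_0\|_{C^\gamma}+\int_0^t\big(\|\nabla v\|_{L^\infty}\|\sigma\|_{C^\gamma}+\|g\|_{C^\gamma}\big)dt'.
\end{equation}

For (i), take $\sigma=\rho-\rho^0$ and $w=v-v^0$. Then
\[
w=-\cK\big(\nabla\sigma+\sigma\nabla V+\rho^0\nabla(V-V_0)\big),\qquad g=-\sigma\diver v-\diver(\rho^0w).
\]
As long as $\|\sigma\|_{C^\gamma}\le1$, we have $\|w\|_{C^{1,\gamma}}+\|g\|_{C^\gamma}\lesssim\|\sigma\|_{C^\gamma}+\zeta$. Gr\"onwall's lemma and a continuity argument prove (i).

For (ii), use~\eqref{eq:young} with $\beta=\gamma$, and~\eqref{eq:transport} with $\sigma=\rho$ and $g=-\rho\diver v$. They bound $\|\rho_t\|_{C^\gamma}$ and $\|v_t\|_{C^{1,\gamma}}$ on a time interval that depends only on the stated parameters. Following characteristics, $\|\rho_t-\bar\rho\|_{L^\infty}\lesssim t^\gamma$. Fix $\gamma'\in(\frac12,\gamma)$. By~\eqref{eq:young}, the embedding $B^{\gamma'-1}\hookrightarrow H^{-s}$ and interpolation,
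\[
\|v_t-v_0\|_K\lesssim\|\rho_t-\bar\rho\|_{C^{\gamma'}}\lesssim t^{\gamma-\gamma'}.
\]
Thus $\|v_t\|_K^2\ge1/(4M)$ for $t\le t_0$, and~\eqref{eq:dissipation} concludes the proof.
\end{proof}

\section{Conclusion and limitations}\label{sec:conclusion}

A density that shares the fine structure of the target is held in place by it once that structure is rougher than $C^{1/2}$. In the periodic case, SVGD then relaxes like a gas in a porous medium, on a time scale that grows with the smoothness of the kernel. Several questions remain open.
\begin{itemize}
\item \textbf{The critical exponent.} For $\alpha=\frac12$, Theorem~\ref{thm:pinning} gives pinning only when $\Lip(\ell)$ is small, and Theorem~\ref{thm:creep} does not apply. We expect a nonlinear Darcy law, with sliding above a critical force.
\item \textbf{Other initializations.} By Remark~\ref{rmk:cold}, some assumption on the fine structure of $\bar\rho$ is needed. We have not determined the behavior of smooth initial data when $\alpha=0$, or when $s=1$ and $\alpha\le\frac12$.
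\item \textbf{Other microstructures.} Theorem~\ref{thm:pinning} needs no periodicity, but it requires a regular kernel and only bounds the relaxation time from below. Creep in random potentials, or in layered ones that violate~\eqref{eq:nondegenerate}, is not covered.
\item \textbf{Finitely many particles.} Our results concern the mean-field flow. We do not know how many particles are needed for pinning to appear.
\end{itemize}

\appendix

\section{Auxiliary estimates}\label{app:aux}

\subsection{A rough potential}

\begin{lem}\label{lem:weierstrass}
For $0<\alpha<1$, the function~\eqref{eq:weierstrass} is $\alpha$-rough.
\end{lem}

\begin{proof}
It is classical that $V\in C^\alpha$. Given $x$ and a small $h\ne0$, choose $i$ with $|h_i|\ge|h|/\sqrt d$ and $j\ge0$ with $\frac14<2^j|h_i|\le\frac12$. For $z\in\R$, let $g(z)$ be the value of $V(\cdot+h)-V$ at $x+2^{-j}ze_i$. Then $|g|\lesssim|h|^\alpha$. Fix a Schwartz function $\varphi$ whose Fourier transform is supported in $(\frac12,2)$ and equals $1$ at $1$. Integration against $\varphi$ selects one frequency of $g$, and $\int\varphi=0$. Hence, for every $R>0$,
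\[
|h|^\alpha\lesssim\tfrac12\,2^{-\alpha j}\big|e^{2\pi\mathrm i2^jh_i}-1\big|=\Big|\int g\varphi\Big|
\le\|\varphi\|_{L^1}\osc_{[-R,R]}g+C|h|^\alpha\int_{|z|>R}|\varphi| .
\]
For a large fixed $R$ the last term can be absorbed. Since $2^{-j}R\le4R|h|$, this proves~\eqref{eq:rough}.
\end{proof}

\subsection{The cell problem}

In this subsection functions depend on $y\in\T^d$, and all estimates are uniform in $\delta\in[0,1]$. Set
\[
(\phi,\psi):=\langle m\phi\psi\rangle,\qquad
\diver_mb:=m^{-1}\diver(mb),\qquad
L\phi:=-\diver_mD^{-2s}(m\nabla\phi).
\]
The pairing acts componentwise on vectors. We have $(\nabla W,1)=0$ and $(\diver_mb,1)=0$. The matrix $S:=\langle m\nabla W\otimes\nabla W\rangle$ is uniformly positive definite by~\eqref{eq:nondegenerate}. Let
\[
E:=\{\psi\in C^\infty(\T^d):(\psi,1)=0,\ (\psi,\nabla W)=0\},
\]
and let $Q$ be the $(\cdot,\cdot)$-orthogonal projection onto the closure of $E$ in $L^2$. Then
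\begin{equation}\label{eq:splitting}
h=Qh+S^{-1}(h,\nabla W)\cdot\nabla W\qquad\text{whenever }(h,1)=0 .
\end{equation}
We call a family of linear operators \emph{regular} if each $C^k$ norm of the output is bounded by some $C^{k'}$ norm of the input, uniformly over the family.

\begin{lem}\label{lem:cell}
The operator $QL:E\to E$ is invertible, and its inverse is regular. For each $\xi\in\R^d$ there are unique $\phi_\xi\in C^\infty(\T^d)$ and $a_\xi\in\R^d$ such that
\begin{equation}\label{eq:cell}
(\phi_\xi,1)=0,\qquad(\phi_\xi,\nabla W)=-\xi,\qquad\diver_mb_\xi=a_\xi\cdot\nabla W,
\end{equation}
where $b_\xi:=-D^{-2s}(m(\delta\xi+\nabla\phi_\xi))$. They are linear in $\xi$, the function $\phi_\xi$ attains the minimum in~\eqref{eq:permeability}, and
\begin{equation}\label{eq:flux}
(a_\xi+\delta b_\xi,1)=-A_\delta\xi .
\end{equation}
The matrix $A_\delta$ is positive definite, is continuous in $\delta\in[0,1]$, and satisfies~\eqref{eq:explicit}.
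\end{lem}

\begin{proof}
By~\cite[Lemma~4.2]{CCCF26b}, $\|m\nabla(\sigma/m)\|_{\dot H^{-s}}\approx\|\sigma\|_{\dot H^{1-s}}$ for $\sigma$ of zero mean, with constants controlled by $\min m$ and a Sobolev norm of $m$. Taking $\sigma=m\psi$, we get
\[
(L\psi,\psi)=\|m\nabla\psi\|_{\dot H^{-s}}^2\approx\|\psi\|_{H^{1-s}}^2\qquad\forall\psi\in E .
\]
For $h\in E$, the Lax--Milgram theorem therefore gives a unique solution of $QL\psi=h$ in the closure of $E$ in $H^{1-s}$. Since $m\nabla\psi=\nabla(m\psi)+\delta m\psi\nabla W$,
\begin{equation}\label{eq:L}
L\psi=D^{2-2s}(m\psi)-\delta\diver D^{-2s}(m\psi\nabla W)+\delta\nabla W\cdot D^{-2s}\big(\nabla(m\psi)+\delta m\psi\nabla W\big).
\end{equation}
The last two terms gain $2s-1$ derivatives, $\mathrm{Id}-Q$ is smoothing, and $m\psi$ has zero mean. Hence $\|\psi\|_{H^{k+1}}\lesssim\|h\|_{H^{k+2s-1}}+\|\psi\|_{H^k}$ for $k\ge1-s$. By induction, the inverse is regular.

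To solve~\eqref{eq:cell}, write $\phi_\xi=\psi-S^{-1}\xi\cdot\nabla W$ with $\psi\in E$. By~\eqref{eq:splitting}, the last condition in~\eqref{eq:cell} amounts to $Q\diver_mb_\xi=0$. This is an equation of the form $QL\psi=h$, and its solution then determines $a_\xi$. It is also the Euler--Lagrange equation of the convex problem~\eqref{eq:permeability}. For $\xi'\in\R^d$,
\[
\xi'\cdot(a_\xi+\delta b_\xi,1)=-(\phi_{\xi'},\diver_mb_\xi)+\delta\langle m\,\xi'\cdot b_\xi\rangle
=\langle m(\delta\xi'+\nabla\phi_{\xi'})\cdot b_\xi\rangle=-\xi'\cdot A_\delta\xi ,
\]
which is~\eqref{eq:flux}.

If $\xi\cdot A_\delta\xi=0$, then $m(\delta\xi+\nabla\phi_\xi)$ is constant. Its mean is $\delta\xi+\delta(\phi_\xi,\nabla W)=0$, so $\nabla\phi_\xi=-\delta\xi$. By periodicity $\phi_\xi$ is constant, and thus $\xi=-(\phi_\xi,\nabla W)=0$. Continuity in $\delta$ follows from the uniform bounds on $\phi_\xi$ and its uniqueness.

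For $\delta=0$, we minimize $\|\phi\|_{\dot H^{1-s}}^2$ subject to $\langle\phi\nabla W\rangle=-\xi$. The minimizer is a linear combination of the functions $D^{2s-2}\partial_jW$, which gives the first formula in~\eqref{eq:explicit}. For $d=1$ and $\delta=1$, the flux $m(a_\xi+b_\xi)$ is constant, equal to $-A_1\xi$. So $A_1\xi^2=\|b_\xi\|_{\dot H^s}^2=A_1^2\xi^2\|1/m\|_{\dot H^s}^2$, which gives the second.
\end{proof}

\subsection{Decay of two semigroups}

The initial layers are governed by the operators $G_1:=QL$ on $E$ and $G_2a:=\cK(\bar rSa)$ on $C^\infty(\T^d;\R^d)$.

\begin{lem}\label{lem:semigroup}
Let $\kappa>0$ and $G\in\{G_1,G_2\}$. For every $k$ there is $k'$ such that, uniformly in $\delta$,
\[
\|e^{-\theta G}u\|_{C^k}\lesssim(1+\theta)^{-k}\|u\|_{C^{k'}}\qquad\forall\theta\ge0 .
\]
\end{lem}

\begin{proof}
Extend $G_1$ to $L^2$ as $QLQ$. Both operators are bounded, symmetric and nonnegative, for the inner products $(\phi,\psi)$ and $\int\bar r\,Sa\cdot a'$ respectively. On their original domains they have regular inverses, by Lemma~\ref{lem:cell} and because $G_2^{-1}=\bar r^{-1}S^{-1}\cK^{-1}$. The spectral theorem gives, for every integer $j$,
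\[
\|e^{-\theta G}u\|_{L^2}=\|G^je^{-\theta G}G^{-j}u\|_{L^2}\lesssim(1+\theta)^{-j}\|G^{-j}u\|_{L^2}.
\]
By~\eqref{eq:L}, $G$ is a finite sum of compositions of smooth multiplications, bounded Fourier multipliers and smoothing operators of finite rank. So $[\partial^\beta,G]$ maps $H^{|\beta|-1}$ to $L^2$ for each multi-index $\beta\ne0$. Duhamel's formula and induction on $k$ yield $\|e^{-\theta G}u\|_{H^k}\lesssim(1+\theta)^k\|u\|_{H^k}$. We conclude by the inequality $\|\cdot\|_{H^k}^2\le\|\cdot\|_{L^2}\|\cdot\|_{H^{2k}}$, with $j$ large, and by Sobolev embedding.
\end{proof}

\section{Construction of approximate solutions}\label{app:approx}

We prove Lemma~\ref{lem:approx}. We use the time variable $\theta:=\eps^{2s-2}t$ of the cell dynamics. Then $\tau=\lambda t=\eta^2\theta$, and $\theta$ ranges over $[0,\Theta]$, where $\Theta:=T/\eta^2\ge1$ for small $\eps$.

\smallskip\noindent\textbf{Step 1: (An exact two-scale formulation).}
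Let $\cK_\eps$ act on functions of $(x,y)$ by multiplying the mode $e^{2\pi\mathrm i(k\cdot x+l\cdot y)}$ by $\eps^{-2s}\widehat K_{k+l/\eps}\mathbf 1_{l\ne0}$. Then
\begin{equation}\label{eq:Keps}
\cK(\Phi^\eps)=\cK\langle\Phi\rangle+\eps^{2s}(\cK_\eps\Phi)^\eps .
\end{equation}
For $l\ne0$, this multiplier differs from $|2\pi l|^{-2s}$ by $O(\eps|k|)$ if $\eps|k|\le\frac12$, and by $O(\eps^{-2s})=O(\eps|k|^{2s+1})$ otherwise. So $\eps^{-1}(\cK_\eps-D_y^{-2s})$ is regular.

The unknown is a triple $U=(F,\psi,a)$, where $F(\theta,x)\in\R$, $\psi(\theta,x,\cdot)\in E$ and $a(\theta,x)\in\R^d$. We associate with it, linearly,
\begin{equation}\label{eq:derived}
\begin{aligned}
\phi&:=\psi-S^{-1}\big(\nabla F+\lambda\pi_0^{-1}\cK^{-1}a\big)\cdot\nabla W, & f&:=F+\eta\phi,\\
b&:=-\cK_\eps\big(\pi_0m(\delta\nabla F+\nabla_y\phi+\eps\nabla_x\phi)\big),\qquad & u&:=a+\delta b .
\end{aligned}
\end{equation}
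Primes will denote the quantities associated with a second triple $U'$. Set $\tilde\rho=pf^\eps$ and $\tilde v=\lambda u^\eps$. We have
\[
\nabla\tilde\rho+\tilde\rho\nabla V_\eps=p\nabla(f^\eps)=\Phi^\eps,\qquad
\Phi=\delta^{-1}\pi_0m(\delta\nabla F+\nabla_y\phi+\eps\nabla_x\phi).
\]
Since $(\phi,1)=0$ and $\langle m\nabla_y\phi\rangle=\delta(\phi,\nabla W)$, we find $\langle\Phi\rangle=\pi_0(\nabla F+(\phi,\nabla W))=-\lambda\cK^{-1}a$. By~\eqref{eq:Keps}, $-\cK(\Phi^\eps)=\lambda a+\lambda\delta b^\eps$. So property (a) holds for every triple.

Next,
\begin{equation}\label{eq:divy}
\diver_m(fu)=\delta\big[f(\diver_mb-a\cdot\nabla W)+\mu\,u\cdot\nabla_y\phi\big],
\end{equation}
where $\diver_m$ acts in $y$. It follows that $\sR=\lambda p\,(R_0+\eta^{-1}R_1)^\eps$, where
\[
R[U]=(R_0,R_1):=\big(\eta^{-2}\partial_\theta F,\ \partial_\theta\phi\big)+\Gamma[U,U].
\]
The bilinear map $\Gamma=(\Gamma_0,\Gamma_1)$ is defined, with $J:=\pi_0^{-1}\diver_x(\pi_0fu')$, by
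\begin{align*}
\Gamma_0[U,U']&:=(J,1),\\
\Gamma_1[U,U']&:=f(\diver_mb'-a'\cdot\nabla W)+\mu\,u'\cdot\nabla_y\phi+\eta\big(J-(J,1)\big).
\end{align*}
By~\eqref{eq:divy}, $(R_1,1)=0$.

\smallskip\noindent\textbf{Step 2: (Slow terms and layers).}
For integers $k\ge2$, let
\[
\omega_k(\theta):=(1+\theta)^{-k}+\lambda^{-1}(1+\theta/\lambda)^{-k}.
\]
The two summands correspond to two initial layers, of durations $1$ and $\lambda$. We use the following classes of families of functions indexed by $\eps$. All bounds are uniform in $\eps$.
\begin{itemize}
\item $\cB$: functions of $(x,y)$ that are bounded in every $C^k$.
\item $\cS$: functions whose derivatives of all orders in $(\tau,x,y)$ are bounded for $\tau\in[0,T]$.
\item $\cL$: functions $g$ with $\|g(\theta)\|_{C^k}\le C_k\,\omega_k(\theta)$ on $[0,\Theta]$ for all $k\ge2$.
\item $\cL_1$: functions $g\in\cL$ with $\partial_\theta g\in\cL$.
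\end{itemize}
Regular operators that do not depend on time preserve these classes. The weights are decreasing, and they satisfy
\[
\int_0^\infty\omega_k\le2,\qquad\omega_k(\theta/2)\le2^k\omega_k(\theta),\qquad
\theta\,\omega_{k+1}(\theta)\le\omega_k(\theta),\qquad\int_\theta^\infty\omega_{k+1}\le\omega_k(\theta).
\]
The first two properties give
\begin{equation}\label{eq:convolution}
\int_0^\theta\omega_k(\theta-\theta')\,\omega_k(\theta')\,d\theta'\lesssim\omega_k(\theta).
\end{equation}
The last two show that $\cL$ is preserved by multiplication by $\theta$ and by $g\mapsto\int_\theta^\Theta g$. Integrating backward from $\Theta$, where $\omega_k\le2$, we see that elements of $\cL_1$ are bounded in every $C^k$, uniformly in time. Hence $(\cS+\cL_1)\cdot\cL\subset\cL$.

A triple is \emph{slow} if its components are in $\cS$. It is a \emph{layer} if
\[
F\in\eta^2\cL_1,\qquad\psi\in\cL_1,\qquad a\in\cL,\qquad\lambda a\in\cL_1 .
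\]
For a layer, \eqref{eq:derived} gives $\phi,b\in\cL_1$, $f\in\mu\cL_1$ and $u\in\cL$.

For $F=F(\tau,x)$ in $\cS$, define the slow triple $\cC F:=(F,\,Q\phi_{\nabla F},\,\pi_0a_{\nabla F})$ using Lemma~\ref{lem:cell}. Modulo $\mu\cS$, it satisfies $\phi\equiv\phi_{\nabla F}$ and $b\equiv\pi_0b_{\nabla F}$. By~\eqref{eq:cell} and~\eqref{eq:flux},
\begin{equation}\label{eq:slaved}
f\equiv F,\qquad\diver_mb-a\cdot\nabla W\equiv0,\qquad(u,1)\equiv-\pi_0A_\delta\nabla F\pmod{\mu\cS}.
\end{equation}
Equation~\eqref{eq:effective} reads $\pi_0\partial_\tau F_*=\diver(\pi_0^2F_*A_\delta\nabla F_*)$. Therefore $R[\cC F_*]\in\mu\cS$.

We claim that for each $n\ge0$ there is a triple $U$, equal to $\cC F_*$ plus $\mu$ times a slow triple plus a layer, such that
\begin{equation}\label{eq:induction}
R[U]\in\mu^{n+1}\cS+\mu^n\cL,\qquad F|_{\theta=0}-\bar F\in\mu^{n+1}\cB,\qquad\phi|_{\theta=0}\in\mu^n\cB .
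\end{equation}
For $n=0$, take $U=\cC F_*$. The next two steps pass from $n$ to $n+1$. Since $(R_1,1)=0$, we may assume, after subtracting their averages, that the $\cS$ part and the $\cL$ part of $R_1$ are both orthogonal to $1$.

\smallskip\noindent\textbf{Step 3: (Correcting the layer).}
Let $U$ satisfy~\eqref{eq:induction}. Write the $\cL$ part of $R[U]$ as $-\mu^n(h_0,h_1)$, and write $\phi|_{\theta=0}=-\mu^ng$. For any layer $U'$,
\[
\mu^{-n}\big(R[U+\mu^nU']-R[U]\big)=\big(\eta^{-2}\partial_\theta F',\partial_\theta\phi'\big)+\Gamma[U,U']+\Gamma[U',U+\mu^nU'].
\]
The last term is in $\mu\cL$, because $f'$ and $\mu\phi'$ are in $\mu\cL_1$. In $\Gamma[U,U']$ we may replace $f$ by $\bar F$ with an error in $\mu\cL$. Indeed, $f-F_*\in\mu(\cS+\cL_1)$ and $\|F_*-\bar F\|_{C^k}\lesssim\eta^2\theta$. Also $b'\equiv b^\circ:=-\pi_0D_y^{-2s}(m\nabla_y\psi')$ modulo $\mu\cL$, and $\diver_mb^\circ=\pi_0L\psi'$. So the right-hand side equals $(h_0,h_1)$ modulo $\mu\cL$, provided that
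\begin{align}
\eta^{-2}\partial_\theta F'+\pi_0^{-1}\diver\big(\bar r\,(a'+\delta b^\circ,1)\big)&=h_0,\label{eq:layer0}\\
\partial_\theta\psi'+\bar rL\psi'-\big(\lambda\pi_0^{-1}S^{-1}\cK^{-1}\partial_\theta a'+\bar Fa'\big)\cdot\nabla W&=h_1 .\label{eq:layer1}
\end{align}
By~\eqref{eq:splitting}, equation~\eqref{eq:layer1} is equivalent to a triangular system, which we solve with the following initial values:
\begin{align*}
\partial_\theta\psi'+\bar r(x)G_1\psi'&=Qh_1, & \psi'|_{\theta=0}&=Qg,\\
\lambda\partial_\theta a'+G_2a'&=\cK\big(\pi_0(\bar rL\psi'-h_1,\nabla W)\big), & \lambda a'|_{\theta=0}&=-\cK\big(\pi_0(g,\nabla W)\big).
\end{align*}
By Lemma~\ref{lem:semigroup}, the operators $e^{-\theta\bar r(x)G_1}$ and $\lambda^{-1}e^{-\theta G_2/\lambda}$ map some $C^{k'}$ to $C^k$ with norm $O(\omega_k(\theta))$. For the first one, we use that $\bar r$ is bounded below and that derivatives in $x$ only produce powers of $\theta G_1$. Duhamel's formula and~\eqref{eq:convolution} give $\psi'\in\cL$, and then $a'\in\cL$. The equations themselves give $\partial_\theta\psi',\lambda\partial_\theta a'\in\cL$. Finally, we solve~\eqref{eq:layer0} with $F'|_{\theta=\Theta}=0$, and obtain $F'\in\eta^2\cL_1$.

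Thus $U'$ is a layer. By~\eqref{eq:derived} and~\eqref{eq:splitting}, $\phi'|_{\theta=0}-g\in\eta^2\cB$. After replacing $U$ by $U+\mu^nU'$, we have
\[
R[U]\in\mu^{n+1}(\cS+\cL),\qquad F|_{\theta=0}-\bar F\in\mu^{n+1}\cB,\qquad\phi|_{\theta=0}\in\mu^{n+1}\cB .
\]

\smallskip\noindent\textbf{Step 4: (Correcting the slow part).}
Now write the $\cS$ part of $R[U]$ as $-\mu^{n+1}(h_0,h_1)$. For a slow triple $U'$ we have $\partial_\theta\phi'\in\eta^2\cS$. Hence, modulo $\mu\cS+\cL$,
\begin{equation}\label{eq:slow}
\mu^{-n-1}\big(R[U+\mu^{n+1}U']-R[U]\big)\equiv(\partial_\tau F',0)+\Gamma[\cC F_*,U']+\Gamma[U',\cC F_*].
\end{equation}
By Lemma~\ref{lem:cell} and~\eqref{eq:splitting}, there is a slow triple $U''=(0,\psi'',a'')$ with
\[
\pi_0L\psi''-a''\cdot\nabla W=h_1/F_* .
\]
Take $U'=\cC F'+U''$. By~\eqref{eq:slaved}, the second component of the right-hand side of~\eqref{eq:slow} is $h_1$ modulo $\mu\cS$, for every $F'\in\cS$. The first component is $h_0$ modulo $\mu\cS$ if
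\[
\partial_\tau F'-\pi_0^{-1}\diver\big(\pi_0^2A_\delta\nabla(F_*F')\big)=h_0-\Gamma_0[\cC F_*,U''].
\]
This linear equation is uniformly parabolic, with coefficients and source in $\cS$. Its solution with initial value $\mu^{-n-1}(\bar F-F|_{\theta=0})\in\cB$ is therefore in $\cS$. The triple $U+\mu^{n+1}U'$ satisfies~\eqref{eq:induction} with $n+1$ in place of $n$. This proves the claim.

\smallskip\noindent\textbf{Step 5: (Conclusion).}
Let $U$ satisfy~\eqref{eq:induction}. Since $\lambda\omega_k\le2$, we have $|\sR|\lesssim\mu^n/\eta$. Also $|\tilde\rho_0-p\bar F|\lesssim\mu^n$. As $\mu$ is a positive power of $\eps$, property (b) follows from~\eqref{eq:normalization} when $n$ is large. Property (d), and the bounds on $F,\phi,b$ in (c), follow from the form of $U$. For $t\ge\delta^2$ we have $\theta/\lambda=t/\eta^2\ge\mu^{-2}$. So $\omega_k(\theta)\le1+\mu^{2k}/\lambda\le2$ for all large $k$, which gives the bound on $a$. \qed

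\section{Proof of the stability estimate}\label{app:stability}

We prove Lemma~\ref{lem:stability}. Write $\rho=\rho^\eps$ and $\|\cdot\|=\|\cdot\|_{L^2}$, and set
\[
\sigma:=\rho-\tilde\rho,\qquad q:=\sigma/p,\qquad\tilde f:=\tilde\rho/p,\qquad w:=v-\tilde v .
\]
We refer to properties (a)--(d) of Lemma~\ref{lem:approx}. By (a), $w=-\cK(p\nabla q)$, that is,
\begin{equation}\label{eq:duality}
\int p\nabla q\cdot z=-\langle w,z\rangle_K\qquad\text{for every smooth vector field }z .
\end{equation}
We work on the largest interval $[0,t_*)\subset[0,T/\lambda]$ on which $\rho$ exists and
\begin{equation}\label{eq:bootstrap}
\|\sigma\|_{L^\infty}\le\eps^s .
\end{equation}
There $p$, $\tilde\rho$ and $\rho$ are bounded above and below by positive constants. By (c) and (d), we can write
\begin{equation}\label{eq:logf}
\log\tilde f=\log F+\eta\chi^\eps,\qquad\text{so that}\qquad|\nabla\log\tilde f|\lesssim1/\delta ,
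\end{equation}
where $\chi$ is bounded in every $C^k(\T^d\times\T^d)$.

\smallskip\noindent\textbf{Step 1: (Coercivity at low frequencies).}
Split $w=\wl+\wh$, where $\wl$ contains the Fourier modes with $|k|_\infty<1/(2\eps)$. Define
\[
g:=p^{-1}\diver(p\wl)=\diver\wl-\eta^{-1}\nabla W(\cdot/\eps)\cdot\wl-\nabla V_0\cdot\wl .
\]
For different $l\in\mathbb Z^d$, the functions $e^{2\pi\mathrm il\cdot x/\eps}\wl$ have disjoint spectra. Since $\langle\nabla W\rangle=0$, this gives
\[
\|g+\nabla V_0\cdot\wl\|^2=\|\diver\wl\|^2+\eta^{-2}\int\wl\cdot\langle\nabla W\otimes\nabla W\rangle\wl .
\]
By~\eqref{eq:nondegenerate}, we conclude that for small $\eps$,
\begin{equation}\label{eq:coercive}
\|\diver\wl\|+\eta^{-1}\|\wl\|\lesssim\|g\| .
\end{equation}
Let $\Phi$ be bounded in every $C^k(\T^d\times\T^d)$. The Leibniz rule, Bernstein's inequality and~\eqref{eq:coercive} give
\begin{equation}\label{eq:bernstein}
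\|\Phi^\eps\wl\|_{H^j}\lesssim\eps^{-j}\|\wl\|,\qquad\|\Phi^\eps g\|_{H^j}\lesssim\eps^{-j}\|g\|
\end{equation}
for integers $j\ge0$, and then for real $j\ge0$ by interpolation. We measure the error by
\[
\sX:=\|w\|_K,\qquad\sY:=\eps^{1-s}\|g\|,\qquad\sZ:=\lambda^{1/2}\|\sigma\| .
\]
Since $\lambda^{1/2}=\eps^{s-1}\eta=\eps^s/\delta$, we have
\begin{equation}\label{eq:lohi}
\|\wl\|\lesssim\eta\|g\|=\lambda^{1/2}\sY,\qquad\|\wh\|\lesssim\eps^s\sX=\delta\lambda^{1/2}\sX .
\end{equation}

\smallskip\noindent\textbf{Step 2: (The relative entropy).}
Let $H:=\int(\rho\log(\rho/\tilde\rho)-\rho+\tilde\rho)$, so that $H\approx\|\sigma\|^2$. The equations for $\rho$ and $\tilde\rho$ give
\[
\frac{dH}{dt}=\int\rho\,w\cdot\nabla\log\frac\rho{\tilde\rho}-\int\frac{\sigma\sR}{\tilde\rho}.
\]
We have $\rho\nabla\log(\rho/\tilde\rho)=p\nabla q-\sigma\nabla\log\tilde f$. By~\eqref{eq:duality},
\begin{equation}\label{eq:relative}
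\frac{dH}{dt}=-\sX^2-\int\sigma\,w\cdot\nabla\log\tilde f-\int\frac{\sigma\sR}{\tilde\rho}.
\end{equation}
Using only $\|w\|\lesssim\sX$, \eqref{eq:logf} and (b), we get $dH/dt\lesssim\delta^{-2}H+\eps^{2N}$. Hence
\begin{equation}\label{eq:short}
\|\sigma_t\|\lesssim\eps^N\qquad\text{for }t\le\delta^2 .
\end{equation}

For later times we estimate the middle term of~\eqref{eq:relative} more carefully. By~\eqref{eq:logf} and~\eqref{eq:lohi},
\[
\Big|\int\sigma\,\wh\cdot\nabla\log\tilde f\Big|\lesssim\sX\sZ,\qquad
\Big|\int\sigma\,\wl\cdot\nabla\log F\Big|\lesssim\sY\sZ .
\]
In the remaining part we integrate by parts and use~\eqref{eq:duality}:
\[
\eta\int qp\,\wl\cdot\nabla(\chi^\eps)=\eta\langle w,\chi^\eps\wl\rangle_K-\eta\int\chi^\eps\sigma g .
\]
By~\eqref{eq:bernstein} and~\eqref{eq:lohi}, the first term is $O(\eta\eps^{-s}\lambda^{1/2}\sX\sY)=O(\mu\sX\sY)$. The second is $O(\sY\sZ)$. Altogether,
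\begin{equation}\label{eq:first}
\frac{dH}{dt}\le-\sX^2+C\big(\mu\sX\sY+\sX\sZ+\sY\sZ+\eps^{N-s}\sZ\big).
\end{equation}

\smallskip\noindent\textbf{Step 3: (The restoring force).}
To absorb the terms containing $\sY$, we introduce $P:=\frac12\eps^{2-2s}\|\wl\|_K^2$. Let $t\ge\delta^2$. Differentiating~\eqref{eq:duality} in time and then taking $z=\wl$ gives
\[
\frac{dP}{dt}=\eps^{2-2s}\int g\,\partial_t\sigma,\qquad
\partial_t\sigma=-\diver(\tilde\rho\wl)-\diver(\tilde\rho\wh+\sigma w)-\diver(\sigma\tilde v)-\sR .
\]
Call $P_1,\dots,P_4$ the contributions of these four terms to $dP/dt$.

We have $\diver(\tilde\rho\wl)=\tilde\rho\,(g+\wl\cdot\nabla\log\tilde f)$, and $\|\wl\cdot\nabla\log\tilde f\|\lesssim(\eta/\delta)\|g\|=\mu\|g\|$. Since $\mu\to0$,
\[
P_1\le-c\sY^2 .
\]
For $P_2$ we integrate by parts. By~\eqref{eq:bootstrap}, \eqref{eq:bernstein} and~\eqref{eq:lohi},
\[
|P_2|\le\eps^{2-2s}\|\nabla g\|\,\|\tilde\rho\wh+\sigma w\|\lesssim\eps^{2-2s}\eps^{-1}\|g\|\,\eps^s\sX=\sX\sY .
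\]
For $P_3$ we write $\diver(\sigma\tilde v)=p\nabla q\cdot\tilde v+q\diver(p\tilde v)$. By (c) and $|\nabla p|\lesssim1/\eta$, we have $|\diver(p\tilde v)|\lesssim\lambda/\eta$. Also $\|g\tilde v\|_K\lesssim\lambda\eps^{-s}\|g\|$ by~\eqref{eq:bernstein}. Using~\eqref{eq:duality} again,
\[
|P_3|\lesssim\eps^{2-2s}\Big(\lambda\eps^{-s}\sX\|g\|+\frac\lambda\eta\|\sigma\|\|g\|\Big)=\mu\sX\sY+\sY\sZ .
\]
Finally, $|P_4|\lesssim\eps^{N-s}\sY$. By Young's inequality,
\begin{equation}\label{eq:second}
\frac{dP}{dt}\le-\frac c2\sY^2+C\big(\sX^2+\sZ^2+\eps^{2N-2s}\big).
\end{equation}

\smallskip\noindent\textbf{Step 4: (The $L^2$ estimate).}
Let $\mathcal E:=H+c_1P$. Fix $c_1>0$, independent of $\eps$, so small that $c_1C\le\frac12$ for the constant in~\eqref{eq:second}. For small $\eps$, the term $\mu\sX\sY$ in~\eqref{eq:first} is absorbed by the negative multiples of $\sX^2$ and $\sY^2$. Applying Young's inequality to the other terms, we obtain
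\[
\frac{d\mathcal E}{dt}\lesssim\sZ^2+\eps^{2N-2s}\lesssim\lambda\,\mathcal E+\eps^{2N-2s}\qquad\text{for }\delta^2\le t<t_* .
\]
Moreover $\sX\lesssim\|\nabla\sigma+\sigma\nabla V_\eps\|_{H^{-s}}\lesssim\eps^{-1}\|\sigma\|$. So~\eqref{eq:short} gives $\mathcal E\lesssim\eps^{2N-2s}$ at $t=\delta^2$. Since $t_*\le T/\lambda\le T\eps^{-2s}$, Gr\"onwall's lemma and~\eqref{eq:short} yield
\begin{equation}\label{eq:L2}
\|\sigma_t\|\lesssim\eps^{N-2s}\qquad\forall t<t_* .
\end{equation}

\smallskip\noindent\textbf{Step 5: (The uniform estimate).}
The function $z:=\log(\rho/\tilde\rho)$ satisfies
\[
\partial_tz+v\cdot\nabla z=-\diver w-w\cdot\nabla\log\tilde\rho-\sR/\tilde\rho,
\qquad\diver w=D^{2-2s}\sigma-\diver\cK(\sigma\nabla V_\eps).
\]
By Sobolev embedding, there is $\nu=\nu(d,s)\in[2,\infty)$ such that $\cK$, $\nabla\cK$ and, if $s>1$, $D^{2-2s}$ map $L^\nu$ to $L^\infty$. If $s=1$, then $D^{2-2s}\sigma=\sigma-\int\sigma$. Since $|\nabla V_\eps|+|\nabla\log\tilde\rho|\lesssim1/\eps$, in both cases
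\[
\partial_tz+v\cdot\nabla z=-\mathbf 1_{s=1}\,\sigma+O\big(\eps^{-2}\|\sigma\|_{L^\nu}+\eps^N\big).
\]
The functions $\sigma$ and $z$ have the same sign, so the first term on the right can only decrease $|z|$. By~\eqref{eq:bootstrap}, $\|\sigma\|_{L^\nu}\le\|\sigma\|^{2/\nu}$. Integrating along characteristics and using~\eqref{eq:L2}, we find
\[
\|\sigma_t\|_{L^\infty}\lesssim\|z_t\|_{L^\infty}\lesssim\eps^{-2s}\big(\eps^{-2+2(N-2s)/\nu}+\eps^N\big)\qquad\forall t<t_* .
\]
Choose $N=N(d,s)$ so that the right-hand side is $O(\eps^{s+1})$. For small $\eps$ this strictly improves~\eqref{eq:bootstrap}. Since bounded solutions extend, $\rho$ exists and satisfies~\eqref{eq:bootstrap} on all of $[0,T/\lambda]$. \qed

\end{document}
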